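# Biometric Identification Systems With Correlated Chosen and Generated Secret Keys: ε-Capacity Regions and the Strong Converse Exponent Under Perfect Secrecy

Claude

*Autonomous unpublished manuscript*

**Summary.** Yachongka and Yagi found the capacity region of a biometric identification system in which each user has a chosen key and a generated key whose mutual information rate is at most Γ. Their theorem requires a vanishing error probability. For finite memoryless sources, we remove this requirement. First, in their model, with deterministic encoders and weak secrecy, we determine the capacity region for every error probability ε < 1. It is their region at ε = 0, and it is strictly larger for ε > 0 unless the enrollment measurement is constant. Second, we determine the region for randomized encoders and nearly uniform generated keys, and attain it with exactly uniform keys and perfect secrecy. Third, for such perfectly secret codes, with a uniformly chosen user and a pointwise bound on the key correlation, we give a single-letter formula for the best exponent of correct decoding. Without keys, this is the exact strong converse exponent of identification from a compressed database. Finally, we prove an exponential strong converse for all five rates when the averaged constraints are replaced by tail constraints.

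## 1. Introduction

A *biometric identification system* (BIS) recognizes a user by comparing a fresh measurement with records made at enrollment. Willems et al. [2] determined how many users can be distinguished, and Tuncel [3] found the trade-off with storage. Ignatenko and Willems [4] added secret keys and a privacy constraint, treating generated and chosen keys in separate models. Noisy enrollment was studied in [5] for one user and in [6] for many. Yachongka and Yagi [1] placed both keys in one system, allowed them to be correlated, and characterized the identification, key, storage, and privacy-leakage rates. They also observed that strong secrecy leaves the region unchanged.

These results concern vanishing error. Less is known outside the capacity region. For identification without keys, Zhou et al. [7] proved an exponential strong converse, but did not obtain a tight exponent. Tyagi and Watanabe [8] proved a strong converse for key agreement, without identification or privacy constraints. Exact strong converse exponents are known for the Wyner–Ahlswede–Körner and Wyner–Ziv problems [9], [10] and, under a fidelity criterion, for quantum wiretap channels [11]. To our knowledge, two questions have remained open for the BIS of [1]. Which rates are achievable at a fixed error probability? How fast must the probability of correct decoding decay beyond them?

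In this paper, we answer the first question for finite alphabets, both in the model of [1] (Theorem 1) and for randomized encoders with uniform keys (Theorem 2). The main theorem of [1] is the case ε = 0 of either result. We answer the second question for perfectly secret codes with uniform keys and a pointwise correlation bound (Theorem 3). An averaged privacy constraint has no effect on that exponent. Theorem 4 covers privacy in tail form and gives a positive exponent, though not its exact value.

Several tools come from earlier work. Conditioning on correct decoding is the change of measure of Gu and Effros, developed in [8] together with Oohama's soft Markov constraint; see also [12]. Keeping that constraint as a term of the exact exponent is the idea of [9]. Graves and Wong [13] showed for wiretap channels that an encoder which gives up with probability ε scales the leakage by 1 − ε, and we use their device. Perfect secrecy through randomized encoding appears for single-user authentication in [14]. What we add is a converse that handles the database and both keys under the changed measure, and a perfectly secret code that meets it in the exponent.

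Section 2 describes the model, Sect. 3 states the results, Sect. 4 treats special cases, and Sect. 5 concludes. The proofs are in the Appendixes.

## 2. Notation and System Model

All alphabets are finite and logarithms are binary. $H_b$ is the binary entropy, and $\imath(V;V')=\log\frac{P_{VV'}(V,V')}{P_V(V)P_{V'}(V')}$ is the information density. We use the standard estimates for type classes and the support lemma [15].

Fix $P_{XYZ}=P_XP_{Y|X}P_{Z|X}$. Let $\mathcal P$ be the set of auxiliary variables $U$ with $Z-X-Y-U$ and $|\mathcal U|\le|\mathcal Y|+2$. By the support lemma, any finite $U$ obeying this chain can be replaced by a member of $\mathcal P$ with the same $I(X;U)$, $I(Y;U)$, and $I(Z;U)$.

*Enrollment Phase.* There are $M_I$ independent users. User $i$ has a source sequence $X_i^n\sim P_X^n$, measured as $Y_i^n$ through $P^n_{Y|X}$, and an independent chosen key $S_C(i)$, uniform on $M_C$ values. A common encoder maps $(Y_i^n,S_C(i))$ to helper data $J(i)$ and a generated key $S_G(i)$, in sets of sizes $M_J$ and $M_G$. A *randomized* encoder uses private randomness, independently for each user.

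*Identification Phase.* A user $W$, selected independently of the enrollment, is measured as $Z^n$ through $P^n_{Z|X}$. From $Z^n$ and $\boldsymbol J=(J(1),\dots,J(M_I))$, the decoder estimates $W$ and both keys of that user.

We write $X^n,Y^n,J,S_C,S_G$ for the variables of user $W$, and put $K=(S_C,S_G)$. A possibly randomized code is **perfect** if $S_G$ is exactly uniform and $I(K;J)=0$.

## 3. Problem Formulation and Main Results

**Definition 1.** Let $0\le\varepsilon<1$ and $0\le\Gamma<\infty$. A tuple $(R_I,R_C,R_G,R_J,R_L)\in\mathbb R_+^5$ belongs to $\mathcal R_\varepsilon(\Gamma)$ if, for every $\delta>0$ and all large $n$, some code with a deterministic encoder satisfies

$$\max_i\Pr\{(\widehat W,\widehat K)\ne(W,K)\mid W=i\}\le\varepsilon+\delta,\tag{1}$$

$$\log M_I\ge n(R_I-\delta),\quad \log M_C\ge n(R_C-\delta),\quad \log M_J\le n(R_J+\delta),\tag{2}$$

$$H(S_G)\ge n(R_G-\delta),\qquad I(X^n;J)\le n(R_L+\delta),\tag{3}$$

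$$I(S_C;S_G)\le n\Gamma,\qquad I(K;J)\le n\delta.\tag{4}$$

The region $\mathcal R^{\rm u}_\varepsilon(\Gamma)$ is defined in the same way, except that randomized encoders are allowed and $H(S_G)\ge\log M_G-n\delta$ is also required.

Put $k_\Gamma=\max\{R_C,R_G,R_C+R_G-\Gamma\}$. Let $\mathcal R(\Gamma)$ be the set of tuples such that, for some $U\in\mathcal P$,

$$\begin{aligned}R_I+k_\Gamma&\le I(Z;U),\\ R_J&\ge I(Y;U)-I(Z;U)+R_I+R_C,\\ R_L&\ge I(X;U)-I(Z;U)+R_I.\end{aligned}\tag{5}$$

The main theorem of [1] states that $\mathcal R_0(\Gamma)=\mathcal R(\Gamma)$. Our proofs do not use it.

**Theorem 1.** *The region $\mathcal R_\varepsilon(\Gamma)$ consists of the tuples in $\mathbb R_+^5$ such that, for some $U\in\mathcal P$ and some $r\ge R_C$,*

$$\begin{aligned}R_I+r&\le I(Z;U),\\ R_G&\le(1-\varepsilon)\big(I(Z;U)-R_I-r\big)+\varepsilon H(Y)+\min\{\Gamma,r\},\\ R_J&\ge I(Y;U)-I(Z;U)+R_I+r,\\ R_L&\ge(1-\varepsilon)\big(I(X;U)-I(Z;U)+R_I\big).\end{aligned}\tag{6}$$

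**Remark 1.** Here $r$ is the actual chosen-key rate, which (2) allows to exceed $R_C$. While $r<\Gamma$, increasing $r$ raises the bound on $R_G$ with slope $\varepsilon$, at a cost in storage. This trade-off is absent at $\varepsilon=0$.

The term $\varepsilon H(Y)$ comes from long generated keys that the decoder does not recover. A uniformity requirement removes it, but the region still depends on $\varepsilon$.

**Theorem 2.** *We have*

$$\mathcal R^{\rm u}_\varepsilon(\Gamma)=\Big\{(R_I,R_C,R_G,R_J,R_L):\Big(R_I,R_C,R_G,R_J,\frac{R_L}{1-\varepsilon}\Big)\in\mathcal R\Big(\frac{\Gamma}{1-\varepsilon}\Big)\Big\}.$$

*Every tuple in this region is achieved by perfect codes.*

Next let $W$ be uniform, and let $P_c$ be the probability that $(\widehat W,\widehat K)=(W,K)$. For $\Gamma\in[0,\infty]$, consider the pointwise correlation bound

$$P_{S_CS_G}(s,s')\le\frac{2^{n\Gamma}}{M_CM_G}\quad\text{for all }s,s'.\tag{7}$$

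For perfect codes it implies $I(S_C;S_G)\le n\Gamma$. For a law $Q_{UYZ}$ with $Q_{YZ}\ll P_{YZ}$, which need not obey any Markov chain, put

$$D_1=D(Q_Y\|P_Y),\qquad D_2=D(Q_{Z|UY}\|P_{Z|Y}|Q_{UY}),$$

$$a=D_1+I_Q(U;Y),\qquad c=I_Q(U;Z).$$

With $k=k_\Gamma$, define

$$F(Q)=D_2+\max\big\{D_1,\ R_I-R_J,\ R_I+k-c,\ a+R_C-R_J-\min\{k,c\}\big\}.\tag{8}$$

Let $F^*$ be the minimum of $F(Q)$ over $|\mathcal U|\le|\mathcal Y||\mathcal Z|+2$. Larger alphabets give the same minimum by the support lemma, since $F(Q)$ depends only on $Q_{YZ}$, $H_Q(Y|U)$, $H_Q(Z|U)$, and $H_Q(Y,Z|U)$.

**Theorem 3.** *Consider sequences of perfect codes that satisfy (7) and have $\frac1n(\log M_I,\log M_C,\log M_G,\log M_J)\to(R_I,R_C,R_G,R_J)$.*

1. *Every such sequence has $\liminf-\frac1n\log P_c\ge F^*$.*
2. *Some such sequence has $-\frac1n\log P_c\to F^*$, together with $I(X^n;J)\to0$ and $I(S_C;S_G)\to0$.*
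3. *$F^*=0$ if and only if $(R_I,R_C,R_G,R_J,R_L)\in\mathcal R(\Gamma)$ for some $R_L$.*

Part 2 shows that averaged constraints on privacy and correlation do not affect the exponent. Averaging is also what makes the regions depend on $\varepsilon$, as the last theorem shows.

**Theorem 4.** *Let $\Gamma<\infty$ and $(R_I,R_C,R_G,R_J,R_L)\in\mathbb R_+^5\setminus\mathcal R(\Gamma)$. There is $\eta>0$ such that the following holds for all large $n$. For every possibly randomized code satisfying (2) with $\delta=\eta$, and uniform $W$, the event that decoding is correct and*

$$\begin{gathered}-\log P_{S_G}(S_G)\ge n(R_G-\eta),\qquad \imath(X^n;J)\le n(R_L+\eta),\\ \imath(S_C;S_G)\le n(\Gamma+\eta),\qquad \imath(K;J)\le n\eta\end{gathered}$$

*has probability at most $2^{-n\eta}$.*

## 4. Special Cases and Examples

### 4.1 Connections to Previous Results

At $\varepsilon=0$, the choice $r=R_C$ is best in (6), and (6) becomes (5). This recovers [1, Theorem 1]. Theorem 2 shows further that private randomness does not enlarge that region for nearly uniform keys, and that it permits exactly zero secrecy leakage.

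**Corollary 1.** *The projection of $\mathcal R_\varepsilon(\Gamma)$ onto $(R_I,R_C,R_J)$ does not depend on $\varepsilon$. If $H(Y)>0$ and $\varepsilon>0$, then $\mathcal R_\varepsilon(\Gamma)\supsetneq\mathcal R(\Gamma)$.*

*Proof:* The first claim is read from (6). For the second, take $U=Y$, $R_I=I(Z;Y)$, $R_C=r=0$, $R_G=\varepsilon H(Y)$, and large $R_J,R_L$. This violates the bound $R_I+R_G\le I(Z;Y)$ implied by (5). ∎

With $M_C=M_G=1$, every code is perfect and the model is that of [3]. The next result replaces the lower bound on its exponent in [7] by the exact value.

**Corollary 2.** *For identification at rate $R_I$ with storage rate $R_J$, the best exponent of correct decoding is*

$$\min_Q\Big[D_2+\max\big\{D_1,\ a-R_J,\ R_I-\min\{c,R_J\}\big\}\Big].$$

*It is attained with a deterministic encoder common to all users.*

The last sentence is proved in Appendix C.

### 4.2 Examples of Binary Sources

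Let $X$ be a uniform bit, and let the two channels be binary symmetric with crossover probabilities $p_E$ and $p_D$. It is shown in [1, Sect. 4.2] that, for fixed $I(X;U)$, a binary symmetric $P_{U|Y}$ both maximizes $I(Z;U)$ and minimizes $I(Y;U)$. Such test channels therefore suffice in Theorems 1 and 2.

Take $p_E=0.03$, $p_D=0.1$, $\Gamma=0.2$, $R_I=0$, $R_C=r=0.3$, and $U=Y$. The bounds are as follows.

| Region | $R_G\le$ | $R_J\ge$ | $R_L\ge$ |
|---|---|---|---|
| $\mathcal R(\Gamma)$ | 0.359 | 0.841 | 0.346 |
| $\mathcal R^{\rm u}_{0.1}(\Gamma)$ | 0.381 | 0.841 | 0.312 |
| $\mathcal R_{0.1}(\Gamma)$ | 0.443 | 0.841 | 0.312 |

For $p_E=p_D=0$, every admissible $Q$ has $Y=Z$ and $D_2=0$, and every $c\in[0,1]$ is possible with $D_1=0$. Minimizing (8) over $c$ gives

$$F^*=\max\Big\{0,\ R_I+k_\Gamma-1,\ R_I-R_J,\ R_C-R_J,\ \frac{R_I+R_C-R_J}{2}\Big\}.$$

Thus, when the last term is the largest, each missing bit of storage costs only half a bit of exponent.

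## 5. Conclusion and Future Work

For finite alphabets, we determined the capacity region of the BIS with two correlated keys at every error probability below one. We also found the exact strong converse exponent of perfect codes under (7). We have not determined the best exponent in Theorem 4, nor the region for $\varepsilon>0$ with deterministic encoders and strong secrecy. Gaussian sources and second-order rates are also left open.

## Appendix A: Proof of Theorem 1

### A. Converse Part

We begin with three lemmas, all valid for randomized encoders. Let $W$ be uniform, and put

$$\Omega=(X^n,Y^n,Z^n,J,K),\qquad B=\big(W,(J(i))_{i\ne W}\big).$$

Under the true law $P$, the variables $B$ and $\Omega$ are independent, and $(J,K)-Y^n-X^n-Z^n$. The pair $(B,J)$ determines $\boldsymbol J$.

Let $A$ be an event of positive probability, determined by $(B,\Omega)$, on which decoding is correct. Put $\tilde P=P(\cdot|A)$ and $\Delta=-\log P(A)$. Tildes mark quantities computed under $\tilde P$. We abbreviate

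$$D[V]=D(\tilde P_V\|P_V),\qquad D[V|V']=D(\tilde P_{V|V'}\|P_{V|V'}|\tilde P_{V'}).$$

The chain rule gives $\Delta=D[B,\Omega]=\Delta_1+\Delta_2+\Delta_3$, where

$$\Delta_1=D[Y^n,J,K],\quad \Delta_2=D[X^n,Z^n|Y^n,J,K],\quad \Delta_3=D[B|\Omega].$$

By independence and convexity, $\tilde I(B;V)\le D[B|V]\le\Delta_3$ for every function $V$ of $\Omega$.

**Lemma 1.** *We have*

$$\tilde H(K|J,Z^n)\le\Delta_3.\tag{9}$$

*Let $K'$ be a function of $K$ which, under $P$, is independent of $J$ and has no atom larger than $\beta$. Then*

$$\log(M_I/\beta)\le\tilde I(J,K';Z^n)+\Delta_1+\Delta_3.\tag{10}$$

*Proof:* On $A$, the key pair $K$ is a function of $(B,J,Z^n)$. Hence $\tilde H(K|J,Z^n)=\tilde I(K;B|J,Z^n)\le\tilde I(B;\Omega)\le\Delta_3$.

Under the product law $P_BP_{JK'}\tilde P_{Z^n}$, the pair $(W,K')$ is independent of $(\boldsymbol J,Z^n)$. The decoder's output therefore agrees with $(W,K')$ with probability at most $\beta/M_I$. Under $\tilde P$ it agrees with probability one. By data processing,

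$$\begin{aligned}\log(M_I/\beta)&\le D(\tilde P_{BJK'Z^n}\|P_BP_{JK'}\tilde P_{Z^n})\\&=D[J,K']+\tilde I(J,K';Z^n)+D[B|J,K',Z^n].\end{aligned}$$

The first and last terms are at most $\Delta_1$ and $\Delta_3$. ∎

**Lemma 2.** *Let $T$ be a function of $(J,K)$, and let $\tau$ be an independent uniform index in $\{1,\dots,n\}$. Put $U=(\tau,T,Z^{\tau-1})$, and let $Q$ be the law of $(U,X_\tau,Y_\tau,Z_\tau)$ under $\tilde P$. Then*

$$nD(Q_Y\|P_Y)\le\Delta_1,\qquad nD(Q_{XZ|UY}\|P_{XZ|Y}|Q_{UY})\le\Delta_2,\tag{11}$$

$$\tilde I(T;Z^n)\le nI_Q(U;Z).\tag{12}$$

*Moreover, for $O\in\{X,Y\}$,*

$$nD(Q_{OZ|U}\|P_{OZ}|Q_U)\le D[O^n,Z^n]+\tilde I(T;O^n,Z^n)\le\tilde I(T;O^n)+\Delta.\tag{13}$$

*Proof:* For (11), expand $D[Y^n]\le\Delta_1$ and $\Delta_2$ symbol by symbol. By convexity, the $t$th terms do not increase when we drop all conditioning in the first expansion, and all conditioning except $(Y_t,T,Z^{t-1})$ in the second. Then average over $t$.

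For (12), use $\tilde H(Z^n)\le nH_Q(Z)$ and $\tilde H(Z^n|T)=nH_Q(Z|U)$.

The middle expression in (13) equals $D(\tilde P_{O^nZ^n|T}\|P^n_{OZ}|\tilde P_T)$. Expanding it symbol by symbol and dropping $O^{t-1}$ from the conditioning gives the first inequality. Since $T-O^n-Z^n$ under $P$, it also equals $\tilde I(T;O^n)+D[O^n]+D[Z^n|O^n,T]$. The last two terms sum to at most $D[O^n,T,Z^n]\le\Delta$. ∎

**Lemma 3.** *Suppose that $\Delta=o(n)$ along a sequence of codes and events. Then there are $U_n\in\mathcal P$ such that*

$$\log M_I+\tilde H(K|J)\le nI(Z;U_n)+o(n),\tag{14}$$

$$\log M_J\ge n\big(I(Y;U_n)-I(Z;U_n)\big)+\log M_I+\log M_C-o(n),\tag{15}$$

$$\tilde I(X^n;J)\ge n\big(I(X;U_n)-I(Z;U_n)\big)+\log M_I-o(n).\tag{16}$$

*Proof:* Apply Lemma 2 with $T=(J,K)$. By (11), $D(Q\|Q_{U|Y}P_{XYZ})\le\Delta/n$. By Pinsker's inequality, the total variation distance $\theta$ between these two laws tends to zero.

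For $O\in\{X,Y,Z\}$, the values of $H(O|U)$ under the two laws differ by at most $2\theta\log|\mathcal O|+(1+\theta)H_b(\theta/(1+\theta))$, whatever the size of $\mathcal U$ [16, Lemma 2]. The same holds for $H(O)$. The second law obeys $Z-X-Y-U$, so its auxiliary variable can be reduced to some $U_n\in\mathcal P$. The left side of (13) is at least $nI_Q(U;O)$. Thus (12) and (13) give

$$\tilde I(T;Z^n)\le nI(Z;U_n)+o(n),\qquad \tilde I(T;O^n)\ge nI(O;U_n)-o(n)\quad(O=X,Y).\tag{17}$$

Now

$$\begin{aligned}\tilde I(T;Z^n)&=\tilde I(J;Z^n)+\tilde H(K|J)-\tilde H(K|J,Z^n)\overset{\rm(a)}\ge\log M_I+\tilde H(K|J)-2\Delta,\\ \log M_J&\ge\tilde H(T)-\tilde H(K|J)\overset{\rm(b)}\ge\tilde I(T;Y^n)+\log M_C-\Delta-\tilde H(K|J),\\ \tilde I(X^n;J)&\ge\tilde I(T;X^n)-\tilde H(K|J),\end{aligned}$$

where

- (a) uses (9), and (10) with constant $K'$ and $\beta=1$;
- (b) uses $\tilde H(T|Y^n)\ge\tilde H(S_C|Y^n)=\log M_C-D[S_C|Y^n]$.

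The first line and (17) give (14). Substituting (14) and (17) into the other two lines gives (15) and (16). ∎

Now take a tuple in $\mathcal R_\varepsilon(\Gamma)$ and codes satisfying (1)–(4) with $\delta=\delta_n\to0$. Let $A$ be the event of correct decoding. Then $p_n=P(A)\ge1-\varepsilon-\delta_n$, so $\Delta=O(1)$. For any $V,V'$,

$$p_n\tilde I(V;V')\le I(V;V'|1_A)\le I(V;V')+1.\tag{18}$$

In particular, $\tilde I(K;J)=o(n)$.

*Analysis of Identification and Chosen-Secret Key Rates:* Put $r_n=\frac1n\log M_C$ and $g_n=\frac1n\tilde H(S_G|S_C)$. Since $\tilde H(S_C)\ge nr_n-\Delta$, (14) gives

$$R_I+r_n+g_n\le I(Z;U_n)+o(1).$$

Pass to a subsequence on which $r_n,g_n,p_n$ and the law of $U_n$ converge, with limits $r,g,p,U$. Then $r\ge R_C$, $p\ge1-\varepsilon$, and

$$0\le g\le g_0:=I(Z;U)-R_I-r.$$

*Analysis of Storage and Privacy-Leakage Rates:* The third bound in (6) follows from (15). By (16) and (18), $R_L\ge p\,(I(X;U)-I(Z;U)+R_I)$. The bracket is nonnegative, so the fourth bound follows.

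*Analysis of Generated-Secret Key Rate:* Since $S_G$ is a function of $(Y^n,S_C)$,

$$\begin{aligned}H(S_G)&=I(S_C;S_G)+H(S_G|S_C)\\&\le n\min\{\Gamma,r_n\}+1+np_ng_n+(1-p_n)H(Y^n|A^c).\end{aligned}$$

Entropy is at most cross-entropy, and $\log P_Y^n(Y^n)$ has variance $O(n)$. Hence

$$(1-p_n)H(Y^n|A^c)\le\mathbb E\big[-1_{A^c}\log P^n_Y(Y^n)\big]\le n(1-p_n)H(Y)+O(\sqrt n).$$

Therefore $R_G\le\min\{\Gamma,r\}+pg_0+(1-p)H(Y)$. As $g_0\le H(Y)$, this bound is largest at $p=1-\varepsilon$. This proves (6). ∎

### B. Direct Part (Achievability)

**Parameter Settings:** Fix a tuple, $U$, and $r$ satisfying (6), and fix $\delta\in(0,1)$. Put

$$\begin{gathered}\ell=\lceil n(I(Y;U)+\delta)\rceil,\qquad \nu=\lfloor n(1-\delta)(I(Z;U)-R_I)\rfloor,\\ \log M_I=\lfloor n(1-\delta)R_I\rfloor,\quad \nu_C=\lfloor n(1-\delta)r\rfloor,\quad \nu_\Gamma=\lfloor n(1-\delta)\min\{\Gamma,r\}\rfloor.\end{gathered}$$

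Then $\nu_\Gamma\le\nu_C\le\nu\le\ell$. The following lemma is proved in Appendix D.

**Lemma 4.** *There is a map from $Y^n$ to $L=(M,V)\in\{0,1\}^{\ell-\nu}\times\{0,1\}^\nu$ such that*

$$H(L)\ge\ell-n\delta-o(n),\qquad I(X^n;M)\le n(I(X;U)+2\delta)-\nu+o(n).\tag{19}$$

*If all users apply it, a decoder recovers $(W,V(W))$ from $Z^n$ and $(M(i))_i$ with maximal error $o(1)$, even if records of users other than $W$ are deleted. The map can be chosen deterministic. Alternatively, it can be chosen randomized with $L$ exactly uniform.*

**Encoding and Decoding (Basic Code):** Let $S_C$ have $\nu_C$ bits, and let $S'$ be its first $\nu_\Gamma$ bits. Split $V=(V_1,V_2)$, with $V_1$ of length $\nu_C$. As in [1], set

$$J=(M,\ S_C\oplus V_1),\qquad S_G=(S',V_2).$$

The decoder of Lemma 4 then yields both keys. We have $I(S_C;S_G)=\nu_\Gamma$. Also $I(X^n;J)=I(X^n;M)$, because $S_C\oplus V_1$ is independent of $(X^n,L)$. Finally, $(K,J)$ is equivalent to $(S_C,L)$, so

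$$I(K;J)\le\nu+(\ell-\nu+\nu_C)-(\nu_C+H(L))=\ell-H(L).\tag{20}$$

**Idle Users:** Use the deterministic map. If $H(Y)=0$, the bounds (6) do not depend on $\varepsilon$, and we use the basic code alone. Otherwise, reserve $\lfloor\sqrt n\rfloor$ enrollment symbols. Their largest atom tends to zero, so they determine a bit $\Theta$ with $\Pr\{\Theta=0\}\to\varepsilon$.

If $\Theta=1$, apply the basic code to the remaining symbols. This changes all lengths by $o(n)$. If $\Theta=0$, store a special symbol that the decoder ignores, and let $S_G$ consist of $S'$ and the remaining symbols.

**Evaluations of Performance:** The maximal error is at most $\varepsilon+o(1)$. In both modes, $S_G$ consists of $S'$ and a function of $Y^n$, so $I(S_C;S_G)=\nu_\Gamma\le n\Gamma$. Conditioning on $\Theta$ changes a mutual information by at most one bit. By (19), $H(V_2)\ge\nu-\nu_C-n\delta-o(n)$. Thus (19) and (20) give

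$$\begin{aligned}\log M_J&\le\ell-\nu+\nu_C+o(n),\qquad I(K;J)\le n\delta+o(n),\\ I(X^n;J)&\le(1-\varepsilon)\big(n(I(X;U)+2\delta)-\nu\big)+o(n),\\ H(S_G)&\ge\nu_\Gamma+(1-\varepsilon)(\nu-\nu_C-n\delta)+\varepsilon nH(Y)-o(n).\end{aligned}$$

After division by $n$, these meet the targets within $O(\delta)$. Since $\delta$ is arbitrary, the tuple is achievable. ∎

## Appendix B: Proofs of Theorems 2 and 4

Both converses use

$$\tilde H(K)\ge\max\big\{\tilde H(S_C),\ \tilde H(S_G),\ \tilde H(S_C)+\tilde H(S_G)-\tilde I(S_C;S_G)\big\}\tag{21}$$

and $\tilde H(S_C)\ge\log M_C-\Delta$. Put $\Gamma'=\Gamma/(1-\varepsilon)$.

### A. Converse Part of Theorem 2

Take codes with $\delta_n\to0$, and let $A$ be the event of correct decoding. Near-uniformity gives

$$\log M_G-n\delta_n\le H(S_G)\le1+p_n\tilde H(S_G)+(1-p_n)\log M_G.$$

Hence $\tilde H(S_G)\ge\log M_G-o(n)\ge nR_G-o(n)$. By (18), $\tilde I(S_C;S_G)\le n\Gamma'+o(n)$ and $\tilde I(K;J)=o(n)$. So (21) gives $\tilde H(K|J)\ge nk_{\Gamma'}-o(n)$.

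Also $\tilde I(X^n;J)\le nR_L/(1-\varepsilon)+o(n)$, by (18). Substitute these bounds into Lemma 3 and take a convergent subsequence of $U_n$. ∎

### B. Direct Part of Theorem 2

A perfect code can be *thinned* with parameter $\theta\in(0,1]$, as in [13, Lemma 6]. With probability $\theta$, use its encoder. Otherwise, draw $J\sim P_J$ and a uniform $S_G$, independently of each other and of everything else.

The thinned code is perfect and has the same $P_J$. It satisfies (7) if the original code does. By convexity, $I(X^n;J)$ and $I(S_C;S_G)$ are at most $\theta$ times their old values. The other users' records have an unchanged law, so each user's success probability is at least $\theta$ times its old value.

Take the basic code with $r=R_C$, with $\Gamma'$ in place of $\Gamma$, and with $L$ uniform. It is perfect by (20). Since $R_I+k_{\Gamma'}\le I(Z;U)$, its generated key has at least $n(1-\delta)R_G-2$ bits. Thinning with $\theta=1-\varepsilon$ gives error at most $\varepsilon+o(1)$ and $I(S_C;S_G)\le n\Gamma$. By (19), the remaining targets are met within $O(\delta)$. ∎

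### C. Proof of Theorem 4

Suppose that the theorem fails. Then there is a sequence of codes with $n\to\infty$ and $\eta\to0$ for which the stated event $A$ has $\Delta\le n\eta$. For any $V,V'$,

$$\tilde I(V;V')\le D(\tilde P_{VV'}\|P_VP_{V'})\le\Delta+\tilde{\mathbb E}\,\imath(V;V').$$

Likewise, $\tilde H(S_G)\ge\tilde{\mathbb E}[-\log P_{S_G}(S_G)]-\Delta$. The definition of $A$ and (21) now give $\tilde H(K|J)\ge nk_\Gamma-o(n)$ and $\tilde I(X^n;J)\le nR_L+o(n)$. Lemma 3 and compactness of $\mathcal P$ place the tuple in $\mathcal R(\Gamma)$, a contradiction. ∎

## Appendix C: Proof of Theorem 3

### A. Converse Part

We may assume $P_c>0$. Let $A$ be the event of correct decoding, so that $\Delta=-\log P_c$.

By uniformity of both keys and (7), all atoms of $K$ are at most $2^{-nk_n}$, where

$$nk_n=\max\{\log M_C,\ \log M_G,\ \log(M_CM_G)-n\Gamma\},\qquad k_n\to k.$$

Group the values of $K$ greedily, closing a group once its mass reaches $2^{-nk_n}$. The group label $K'$ has at most $2^{nk_n}+1$ values, each of probability at most $2^{1-nk_n}$. It is independent of $J$ because the code is perfect.

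Apply Lemma 2 with $T=(J,K')$. By (11) and data processing,

$$\Delta\ge nD_2+\Delta_1+\Delta_3,\qquad \Delta_1\ge nD_1.$$

By (12) and the size of the range of $T$, we have $\tilde I(T;Z^n)\le n\min\{c,R_J+k\}+o(n)$. Hence (10) gives

$$\Delta_1+\Delta_3\ge n\max\{R_I+k-c,\ R_I-R_J\}-o(n).$$

This accounts for the first three entries of the maximum in (8). For the fourth,

$$\begin{aligned}\Delta&\ge D[Y^n,Z^n,S_C]+\Delta_3\\&\overset{\rm(a)}=D[Y^n,Z^n]+\log M_C-\tilde H(S_C|Y^n,Z^n)+\Delta_3\\&\overset{\rm(b)}\ge n(a+D_2)+\log M_C-\tilde I(T;Y^n,Z^n)-\tilde H(S_C|Y^n,Z^n)+\Delta_3\\&\overset{\rm(c)}\ge n(a+D_2)+\log M_C-\tilde H(T)-\tilde H(K|T,Z^n)+\Delta_3\\&\overset{\rm(d)}\ge n(a+D_2)+\log M_C-\tilde H(J)-\tilde I(K';Z^n|J),\end{aligned}$$

where

- (a) holds because $S_C$ is uniform and independent of $(Y^n,Z^n)$ under $P$;
- (b) uses (13) and $D(Q_{YZ|U}\|P_{YZ}|Q_U)=a+D_2$;
- (c) uses $\tilde H(S_C|Y^n,Z^n)\le\tilde H(T|Y^n,Z^n)+\tilde H(K|T,Z^n)$;
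- (d) uses (9) in the form $\Delta_3\ge\tilde H(K'|J,Z^n)+\tilde H(K|T,Z^n)$.

Finally, $\tilde H(J)\le\log M_J$ and $\tilde I(K';Z^n|J)\le\min\{nk_n+1,nc\}$. Therefore $\Delta\ge nF(Q)-o(n)\ge nF^*-o(n)$. ∎

### B. Direct Part (Achievability)

**Parameter Settings:** Approximate a minimizer of (8) by joint $n$-types $Q$ supported within its support. Then $F(Q)\to F^*$. Put

$$h=\min\{k,c\},\qquad b=\max\{D_1,\ a+R_C-R_J-h,\ k-h\},\qquad \alpha=b-k+h\ge0.$$

Let $M_I=\lceil2^{nR_I}\rceil$ and $N=\lceil2^{nR_J}\rceil$. Let $\mathcal K$ be the set of pairs of bit strings, of lengths $\lfloor nR_C\rfloor$ and $\lfloor nR_G\rfloor$, whose first $\lfloor n\min\{\Gamma,R_C,R_G\}\rfloor$ bits agree. Then $|\mathcal K|=2^{nk+O(1)}$. The uniform law on $\mathcal K$ has uniform marginals and satisfies (7). Write $s(\kappa)$ for the chosen key in $\kappa\in\mathcal K$.

We prescribe the law of the helper data in advance: $P_J(j)=2^{-n\alpha}/N$ for $1\le j\le N$, with the remaining mass at $j=0$.

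**Codebook Generation:** Independently for each $j\ge1$ and $\kappa\in\mathcal K$, draw a codeword $u(j,\kappa)$ uniformly from the type class of $Q_U$. Independently, *mark* each pair $(j,\kappa)$ with probability $\pi=2^{-n(k-h)}$.

**Encoding (Enrollment):** Below, $y$ and $z$ denote sequences of length $n$. Let $\mathcal T(u)$ be the set of $y$ having joint type $Q_{UY}$ with $u$. Define

$$\mu_0(j,\kappa,y)=\frac{P_J(j)}{|\mathcal K|}\cdot\frac{1\{(j,\kappa)\text{ marked},\ y\in\mathcal T(u(j,\kappa))\}}{|\mathcal T(u(j,\kappa))|}\quad(j\ge1),$$

and $\mu_0(0,\kappa,y)=0$. Put

$$\lambda(y,s)=\frac{M_C}{P^n_Y(y)}\sum_{j,\kappa:\,s(\kappa)=s}\mu_0(j,\kappa,y),\qquad \mu(j,\kappa,y)=\frac{\mu_0(j,\kappa,y)}{1+\lambda(y,s(\kappa))},$$

with $\lambda=0$ when $P_Y^n(y)=0$. By construction,

$$\sum_y\mu(j,\kappa,y)\le\frac{P_J(j)}{|\mathcal K|},\qquad \sum_{j,\kappa:\,s(\kappa)=s}\mu(j,\kappa,y)\le\frac{P_Y^n(y)}{M_C}.$$

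Fix $s$ and restrict to $s(\kappa)=s$. Both right-hand sides have total mass $1/M_C$, so the two deficits have the same total mass. If that mass is positive, add to $\mu$ the product of the deficits divided by it.

Doing this for all $s$ produces a law $P_{JKY^n}\ge\mu$ for which both inequalities are equalities. The encoder is the conditional law of $(J,S_G)$ given $(Y^n,S_C)$. For every codebook, this code is perfect, satisfies (7), and has the prescribed $P_J$.

**Decoding (Identification):** List all $(i,\kappa')$ such that $(J(i),\kappa')$ is marked and $(u(J(i),\kappa'),Z^n)$ has type $Q_{UZ}$. Output a uniformly chosen entry, if there is one. Let $\Lambda$ be the list size. The deterministic maximum a posteriori decoder does at least as well.

**Evaluations of Performance:** Count only the part $\mu$ of the encoder law, and only those $z$ for which $(u(j,\kappa),y,z)$ has type $Q$. The true pair is then listed. Given $(u,y)$, these $z$ are equally likely and have total probability $2^{-nD_2-o(n)}$. The expected total mass of $\mu_0$ is $\pi2^{-n\alpha}=2^{-nb}$. Averaging over codebooks,

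$$\mathbb EP_c\ge2^{-n(b+D_2)-o(n)}\,\mathbb E'\Big[\frac1{(1+\lambda)\Lambda}\Big]\ge\frac{2^{-n(b+D_2)-o(n)}}{(1+\mathbb E'\lambda)\,\mathbb E'\Lambda}.\tag{22}$$

Here $\lambda=\lambda(y,s(\kappa))$. Under $\mathbb E'$, the true pair $(j,\kappa)$ is marked and $(u(j,\kappa),y,z)$ is uniform on the type class of $Q$. All other marks and codewords keep their original independent laws. The other users' records are independent of all of these, because $P_J$ does not depend on the codebook. The second step in (22) is Jensen's inequality for the convex function $1/(xx')$.

In $\lambda$, the true pair contributes

$$\frac{2^{-n\alpha}M_C}{N|\mathcal K|\,|\mathcal T(u)|\,P^n_Y(y)}=2^{n(a+R_C-R_J-h-b)+o(n)}.$$

For any other pair, averaging over its codeword spreads its mass uniformly over the type class of $Q_Y$. All other pairs together therefore contribute at most $2^{n(D_1-b)+o(n)}$ in expectation. By the choice of $b$, $\mathbb E'\lambda\le2^{o(n)}$.

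For $\Lambda$, count separately the entries with $(J(i),\kappa')=(j,\kappa)$ and the rest:

$$\mathbb E'\Lambda\le1+\frac{M_I2^{-n\alpha}}{N}+(1+M_I2^{-n\alpha})\,|\mathcal K|\,\pi\,2^{-nc+o(n)}.\tag{23}$$

Since $|\mathcal K|\pi=2^{nh+O(1)}$ and $h\le c$, (22) and (23) show that some codebook has

$$-\tfrac1n\log P_c\le D_2+\max\{b,\ R_I-R_J+k-h,\ R_I+k-c\}+o(1).$$

If $h=k$, the right side is $F(Q)+o(1)$. If $h=c$, both $k-h$ and $R_I-R_J+k-h$ are at most $R_I+k-c$, so the right side is at most $F(Q)+o(1)$.

Finally, thin the code as in Appendix B with $\theta=n^{-2}$. This costs nothing in the exponent and makes $I(X^n;J)$ and $I(S_C;S_G)$ of order $1/n$. Together with part 1, this proves part 2. ∎

### C. Zeros of the Exponent

By (8), $F(Q)=0$ exactly when $Q=Q_{U|Y}P_{YZ}$ and

$$R_I\le R_J,\qquad R_I+k\le I(Z;U),\qquad R_J\ge I(Y;U)+R_C-k.\tag{24}$$

These conditions imply the first two bounds of (5).

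Conversely, suppose that those two bounds hold. Erase $U$ independently, with a probability chosen so that the result $U'$ has $I(Z;U')=R_I+k$. Erasure does not increase the nonnegative difference $I(Y;U)-I(Z;U)$. Hence

$$R_J\ge I(Y;U')-I(Z;U')+R_I+R_C=I(Y;U')+R_C-k,$$

and also $R_J\ge R_I$. So $U'$ satisfies (24), which proves part 3. ∎

### D. Deterministic Encoders in Corollary 2

Here $k=h=R_C=0$. We first choose a minimizer with $\min\{c,R_J\}\le H_Q(Y)$. If $R_J\le H_Q(Y)$, this already holds. Otherwise, replace $U$ by $Y$. This lowers $D_2$ by $I_Q(U;Z|Y)$ and lowers $c$ by at most that amount. Afterwards $a-R_J\le D_1$. So $F(Q)$ does not increase, and now $c\le H_Q(Y)$.

Take the encoder of part B before thinning. Draw $f(y)\sim P_{J|Y^n}(\cdot|y)$ independently for each $y$, and let all users apply the same function $f$. Given the codebook, the true sequence $y$, and $f(y)$, each other user satisfies

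$$\Pr\{J(i)=j',\ Y_i^n\ne y\}\le P_J(j').$$

Thus (22) still holds on average over $f$, and (23) gains only the term $M_IP_Y^n(y)$. This adds to the maximum in the exponent the entry

$$b+R_I-H_Q(Y)-D_1=R_I-\min\{H_Q(Y),\ R_J+H_Q(Y|U)\}.$$

By the choice of minimizer, this entry is at most $R_I-\min\{c,R_J\}+o(1)$. The exponent is therefore unchanged, and some fixed $f$ attains it. ∎

## Appendix D: Proof of Lemma 4

The construction is a likelihood encoder [17] followed by a coupling. Call a tuple of sequences *typical* if its joint type is within total variation $n^{-1/3}$ of the corresponding marginal of $P_{UXYZ}$.

Draw $2^\ell$ codewords $u(m,v)$ independently from $P_U^n$. The decoder looks for a unique $(i,v)$ such that $(u(M(i),v),Z^n)$ is typical. Let $\mathcal E$ be the event that $(u(L),X^n,Y^n,Z^n)$ is not typical, or that $(u(M,v),Z^n)$ is typical for some $v\ne V$. Put

$$\psi(m)=(M_I-1)\,P_Z^n\{z:\ (u(m,v),z)\text{ is typical for some }v\}.$$

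For any map from $Y^n$ to $L$, each user's error probability is at most

$$\Pr\{\mathcal E\}+\mathbb E\psi(M).\tag{25}$$

The bound remains valid when other users' records are deleted.

Let $P^*$ be the law in which $L$ is uniform and $(X^n,Y^n,Z^n)$ is generated from $u(L)$ through $P^n_{XYZ|U}$. An independent codeword is typical with a given $z$ with probability at most $2^{-nI(Z;U)+o(n)}$, and $M_I2^\nu\le2^{n(1-\delta)I(Z;U)}$. With the law of large numbers, this shows that the codebook average of (25) under $P^*$ vanishes. If $I(Z;U)=0$, then $M_I=1$ and $\nu=0$, so there are no competing entries.

The soft-covering lemma [18, Lemma IV.1] states that, for a random codebook of rate above $I(Y;U)$, the expected total variation distance between $P^*_{Y^n}$ and $P_Y^n$ vanishes. Fix codebooks for which both this distance and (25) under $P^*$ tend to zero.

Couple the enrollment sequence under $P^*$ maximally with $Y^n\sim P_Y^n$, and let the encoder draw $L$ from its conditional law given $Y^n$. Then $L$ is exactly uniform, and the law of $(L,X^n,Y^n,Z^n)$ is within $o(1)$ of $P^*$. So (25) vanishes for this randomized map. Since (25) is linear in the encoder's transition law, it also vanishes for some deterministic map.

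For either map, the expected joint type of $(u(L),X^n,Y^n)$ tends to $P_{UXY}$. Subadditivity, concavity, and continuity of conditional entropy give

$$H(Y^n|L)\le nH(Y|U)+o(n),\qquad H(Y^n|X^n,L)\le nH(Y|X,U)+o(n).$$

The first bound yields $H(L)\ge nI(Y;U)-o(n)$, which is the first part of (19). It follows that $H(V|M)\ge\nu-n\delta-o(n)$. The second bound yields

$$I(X^n;L)=I(Y^n;L)-I(Y^n;L|X^n)\le\ell-nI(Y;U|X)+o(n)=n(I(X;U)+\delta)+o(n).$$

Outside $\mathcal E$, the pair $(M,Z^n)$ determines $V$. By $L-X^n-Z^n$ and Fano's inequality, $H(V|M,X^n)\le H(V|M,Z^n)=o(n)$. Substituting into

$$I(X^n;M)=I(X^n;L)-H(V|M)+H(V|M,X^n)$$

gives the second part of (19). ∎
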